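# Subset interior point method for traffic equilibria on planar road networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the cost of computing an accurate traffic equilibrium grows with the road network. Consider a strongly connected network with $m$ roads and $k$ origins, given with a drawing in the plane that has $O(m)$ crossings. Assume that travel times are nonnegative and nondecreasing, and that they and the total demand are at most $U$. We give a randomized method that minimizes the Beckmann potential to additive error $\varepsilon$ in $k^{5/2}m^{5/4+o(1)}\log^{O(1)}(U/\varepsilon)$ operations of exact real arithmetic. The best earlier bound for planar multicommodity flow that we know has $m^{3/2}$ in place of $m^{5/4+o(1)}$. Each step updates one district of the network, and a district with $w$ interface constraints is effectively treated as a problem of dimension $w$. The result follows from a general bound for linear programs supplied with a shallow nested dissection tree.

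**Keywords:** Traffic assignment · Multicommodity flow · Interior point method · Nested dissection

## 1 Introduction

On a large road graph, updating every route at every step is expensive. The manuscript [1] therefore makes Frank–Wolfe steps on a subset of the origins; see also [18, 21]. The guarantees of these methods are polynomial in $1/\varepsilon$, as are those of fast approximate multicommodity flow algorithms [6]. We ask whether partial updates can also reduce the cost of a solution with many correct digits.

For one origin, almost linear time suffices [7]. With two commodities, flow on a general graph is already as hard as linear programming [10]. On sparse graphs, the general bounds are matrix multiplication time in dimension $km$ [8] and cubic time in $m$ by cutting planes [19]; see [4] for denser graphs. Road networks, however, have small separators. Using them, Dong, Goranci, Li, Sachdeva and Ye [11] solved planar $k$-commodity flow in time $\widetilde O(k^{5/2}m^{3/2})$. This is the closest earlier result. Its bound is the product of $\sqrt{km}$ interior point steps and the size $k^2m$ of the matrix on the top separator.

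We update each separator on its own schedule. The top one has about $k\sqrt m$ constraints and is updated only about $(k\sqrt m)^{1/2}$ times. To achieve this, we weight the central path by the leverage scores of the Schur complements of *all* districts. Between its updates, a district lets its constraints be slightly violated. In the analysis, the growth of this violation cancels the cross term in the centrality estimate.

Several ingredients are borrowed. Leverage-weighted central paths are due to Lee and Sidford [22]. Our centrality condition adapts that of van den Brand, Lee, Sidford and Song [3], with the hyperbolic cosine potential of [8, 22]. Interior point methods were combined with nested dissection [24] in [11, 12].

We prove the following:

1. A linear program with positive costs, penalized equations and a given dissection tree of width $w$, size $B$ and $h$ levels can be solved in $\sqrt w\,B\,(\log(w+2))^{O(h)}$ operations, up to a power of the logarithm of the size, data range and accuracy (Theorem 1).
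2. Beckmann equilibria on the networks described in the abstract take $k^{5/2}m^{5/4+o(1)}\log^{O(1)}(U/\varepsilon)$ operations (Theorem 2).
3. The same bound holds on these networks for capacitated minimum-cost flow with $k\le m$ commodities and nonnegative costs, with constraints satisfied to error $\varepsilon$ (Corollary 1).

For fixed $k\ge2$ and inverse polynomial accuracy, the exponent thus falls from $3/2$ to $5/4$. For comparison, a single nested dissection factorization costs $O(m^{3/2})$ classically and $O(m^{1.19})$ with the fast matrix multiplication of [9], which we also use. Our bound does not improve on the cubic one when $k\ge m^{7/10}$, and its power of $\log(1/\varepsilon)$ is higher than in [11].

## 2 Problem statement

Let $\mathcal E$ be the set of $m$ roads of a strongly connected directed graph. There are $k$ origins, and the correspondences $d_{ij}\ge0$ have total $\bar d$. A flow $f=\sum_i f^i$ is feasible if each $f^i\ge0$ is an acyclic flow delivering the correspondences of origin $i$. The equilibrium problem is

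$$\Psi(f)=\sum_{e\in\mathcal E}\sigma_e(f_e)\longrightarrow\min_{f\text{ feasible}},\qquad \sigma_e(f_e)=\int_0^{f_e}\tau_e(z)\,dz. \tag{Traffic}$$

We assume that $\bar d\le U$, that each $\tau_e:[0,\bar d]\to[0,U]$ is nondecreasing, and that $\sigma_e$ can be evaluated in constant time. This includes the power-law travel times of [1]. Throughout, $U\ge2$ and $0<\varepsilon<1/2$.

### 2.1 Computational model and notation

We count exact real operations, including square roots, exponentials, logarithms and Gaussian samples. Matrices of order $n$ can be multiplied, inverted and factored in $O(n^{12/5})$ operations [5, 9, 17]. Hence a matrix of order $d$ can be applied to $n\le d$ vectors in $O(d^2n^{2/5})$ operations.

Square brackets select entries of a vector or columns of a matrix. We write $\|y\|_M^2=y^\top My$. For a set of indices $R$, $\|z\|_R$ is the Euclidean norm of $z[R]$. The relation $M'\approx_\alpha M$ means $e^{-\alpha}M\preceq M'\preceq e^\alpha M$.

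For positive definite matrices, put $\operatorname{dist}(M,M')=\|\log(M^{-1/2}M'M^{-1/2})\|_F$. This is the minimum of $\int\|M^{-1/2}\dot MM^{-1/2}\|_F\,dt$ over paths from $M$ to $M'$ [2, Ch. 6].

## 3 Subset interior point method

Consider the problem

$$c^\top x+\kappa\|A^\top x-b\|_1\longrightarrow\min_{x\ge0}. \tag{LP}$$

Rows $a_j$ of $A$ correspond to variables, and columns to constraints.

**Assumption 1.** The entries of $A$ and $b$ have absolute value at most $U$, and $c_j,\kappa\in[1/U,U]$.

**Assumption 2.** A rooted tree with $h$ levels is given. Each column is *owned* by a node and each row is *attached* to a node. A row attached to $v$ is nonzero only in columns owned by $v$ or its ancestors.

For a node $v$, define:

- $R_v$, the rows attached in the subtree of $v$;
- $C_v$, the columns owned by $v$;
- $I_v$, the columns owned by proper descendants of $v$;
- $\partial_v$, the columns owned by proper ancestors of $v$ that are nonzero on $R_v$.

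The *front* of $v$ is $F_v=C_v\cup\partial_v$. Fix integers $w_v\ge\max(1,|F_v|)$ that do not decrease towards the root. Put $B_j=\max(1,\operatorname{nnz}(a_j))^2$ and

$$B_v=\sum_{u\text{ in the subtree of }v}w_u^2+\sum_{j\in R_v}B_j .$$

The *width* $w$ and *size* $B$ of the tree are the values of $w_v$ and $B_v$ at the root. Note that $\sum_vB_v\le hB$.

For every node $v$ and every $i\in F_v$, attach to $v$ two new rows, plus and minus the $i$th unit vector, each with cost $\kappa$. This preserves the fronts and at most triples $B$. Keeping the same notation, (LP) becomes

$$c^\top x\longrightarrow\min,\qquad A^\top x=b,\quad x\ge0. \tag{P}$$

Let $L=\lceil L_0+h\log(BU/\varepsilon)\rceil$, where $L_0$ is a sufficiently large absolute constant. In particular $h\le L$. Set

$$\gamma=L^{-2},\qquad \eta=L^{-3},\qquad \lambda=L^5,\qquad \delta=L^{-16}(2\Gamma)^{-h},$$

where $\Gamma=(\log(w+2))^{O(1)}$ comes from Lemma 4.

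### 3.1 Nested dissection

The method keeps $x>0$ and $s=c+Ay>0$. Put

$$D=\operatorname{diag}\big((x_j/s_j)^{1-\gamma}\big),\qquad \hat A=D^{1/2}A .$$

Let $\hat A_v$ be $\hat A$ with the rows outside $R_v$ set to zero, and let $P_v$ be the orthogonal projector onto the range of $\hat A[I_v]$. Define

$$Y_v=(I-P_v)\hat A_v[F_v],\quad G_v=Y_v^\top Y_v,\quad Z_v=Y_v[C_v],\quad H_v=Z_v^\top Z_v .$$

Thus $G_v$ is the Schur complement left after eliminating $I_v$. It is positive definite because of the unit rows.

Let $E_vy\in\mathbb R^{F_v}$ be the extension of $y[\partial_v]$ with the least $G_v$-norm. As a matrix, $E_v$ acts on vectors indexed by the parent's front, which contains $\partial_v$. At the root, $E_v=0$.

The ranges of the $Z_v$ are mutually orthogonal. Indeed, unrelated nodes have disjoint row sets, and the range of $Z_u$ lies in that of $P_v$ when $u$ is below $v$. By induction, the $Z_u$ with $u$ below $v$ span the range of $P_v$, and all of them together span the range of $\hat A$. Since $Z_v^\top\hat Ay=(G_vy[F_v])[C_v]$ and $(G_vE_vy)[C_v]=0$, every $y$ satisfies

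$$\hat Ay=\sum_vZ_v\,(y[F_v]-E_vy)[C_v],\qquad \|E_vy\|_{G_v}\le\|\hat Ay\|_{R_v}. \tag{1}$$

The inequality holds by minimality.

### 3.2 Weights and potential

Put $q_v=B_v/w_v$ for nodes and $q_j=B_j$ for rows. All these numbers are at least 1. Let $\ell^v$ be the diagonal of the projector $Q_v=Y_vG_v^{-1}Y_v^\top$. For a parameter $\theta\ge1$, the weight of row $j$ is

$$\varphi_j=\theta q_j+\sum_vq_v\ell^v_j .$$

We write $\|z\|_\varphi^2=\sum_j\varphi_jz_j^2$, and $\|z\|_{\varphi,R}$ for its restriction to $R$. Since $\operatorname{tr}Q_v\le w_v$,

$$\sum_jq_j\le B,\qquad \sum_j\sum_vq_v\ell_j^v\le hB. \tag{2}$$

The weights can be computed down the tree. Set $K_v=q_vG_v^{-1}$ at the root and

$$K_u=q_uG_u^{-1}+E_uK_vE_u^\top\quad\text{for each child $u$ of $v$.} \tag{3}$$

On the rows $R_u$ we have $Y_v=Y_uE_u$, because eliminating $I_v$ separates over the children. Therefore, for $j\in R_u$, the entry $(Y_uK_uY_u^\top)_{jj}$ is the sum of $q_v\ell_j^v$ over $u$ and its ancestors. In particular,

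$$\varphi_j=\theta q_j+D_{jj}\,a_j^\top K_ua_j\quad\text{if $j$ is attached to $u$.} \tag{4}$$

The equation $A^\top x=b$ is kept only approximately. Let $r=A^\top x-b$, $z=\hat A(\hat A^\top\hat A)^{-1}r$ and $r_v=Z_v^\top z$. Explicitly,

$$r_v=r[C_v]-\hat A[C_v]^\top\hat A[I_v]\big(\hat A[I_v]^\top\hat A[I_v]\big)^{-1}r[I_v], \tag{5}$$

so $r_v$ depends only on the subtree of $v$. For a path parameter $\mu>0$, define

$$\xi_j=\log\frac{x_js_j}{\mu\varphi_j},\qquad \rho_v=\frac{\|r_v\|_{H_v^{-1}}}{\sqrt{\mu q_v}},\qquad \Phi=\sum_j\cosh(\lambda\xi_j)+\sum_ve^{\lambda^2\rho_v^2}.$$

The two kinds of error are corrected by

$$g_j=\frac{\lambda\sinh(\lambda\xi_j)}{\varphi_j},\qquad p_v=\frac{\lambda^2e^{\lambda^2\rho_v^2}}{q_v}H_v^{-1}r_v .$$

### 3.3 The algorithm

The point $(x,s)$ moves with piecewise constant velocity. Every row has a recorded speed $V_j$. The speed of a node is $V_v=(\sum_{j\in R_v}V_j^2)^{1/2}$, except that $V_{\rm root}=(B+\sum_jV_j^2)^{1/2}$. Every node or row $i$ has a timer that grows at rate $V_i$ and expires on reaching $\delta\sqrt{q_i}$.

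Each node stores approximations $\tilde G_u$ and $\tilde K_u$. They are updated by the procedure of Lemma 4, with the parameters fixed in Lemma 5. Products with $E_u$ and the vectors $p_u$ are computed by Lemma 3.

**Algorithm 1** Refresh

```
Refresh(node v):
    for u in the subtree of v, children first:
        update G~_u
    for u in the subtree of v, parents first:
        update K~_u from (3), using the stored K~ of its parent
        ẏ[C_u] := (E_u ẏ)[C_u] + p_u
        reset the timer of u
    for j in R_v: Refresh(j)

Refresh(row j attached to u):
    compute g~_j as g_j, with K~_u in place of K_u in (4)
    ṡ_j := <a_j, ẏ>
    ẋ_j := −x_j (g~_j + ṡ_j/s_j)
    V_j := sqrt( (x_j s_j/μ) ((ẋ_j/x_j)² + (ṡ_j/s_j)²) )
    reset the timer of j
```

Below, $\mu_1=e^{C_1L}$ for a sufficiently large absolute constant $C_1$.

**Algorithm 2** Subset interior point method

```
s := c;  x_j := q_j/c_j;  θ := λhB;  μ := 1/θ;  b⁰ := Aᵀx
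stage 1: right-hand side b⁰, μ rises to 1, with θ = 1/μ
stage 2: right-hand side b⁰, μ rises to μ_1, with θ = 1
stage 3: right-hand side b,  μ falls to ε/(4hB), with θ = 1
in each stage:
    Refresh(root)
    repeat
        move x, s with velocities ẋ, ṡ, and log μ at rate
            η V_root / sqrt(2hB), until a timer expires or the stage ends
        refresh the expired nodes and rows, highest first
    until the stage ends
return x' := x − D^{1/2} z
```

Changing $\dot y[C_u]$ refreshes every row that uses these columns, so $s=c+Ay$ holds exactly at all times. The motion is implicit: a row stores its velocity and its position at its last refresh. Expiry times are kept in a heap, and a change of $V_j$ affects at most $h+1$ of them.

## 4 Method convergence

**Theorem 1.** *Under Assumptions 1 and 2, with probability at least $1-\varepsilon$, Algorithm 2 yields a point whose value in (LP) is within $\varepsilon$ of the minimum. It uses*

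$$\sqrt w\;B\;(\log(w+2))^{O(h)}\log^{O(1)}(BU/\varepsilon)$$

*operations.*

For a one-node tree and rows with $O(1)$ nonzeros, this is the bound of Lee and Sidford [23], up to logarithms.

The proof uses five lemmas. Along the trajectory, write

$$X=\dot x/x,\qquad S=\dot s/s,\qquad \Delta=(1-\gamma)(X-S),\qquad \nu_v=\|\Delta\|_{\varphi,R_v}/\sqrt{q_v}.$$

We also regard $\Delta$ as the diagonal matrix $\dot DD^{-1}$. Each row lies in at most $h$ sets $R_v$, so $\sum_v\|\Delta\|^2_{\varphi,R_v}\le h\|\Delta\|_\varphi^2$.

**Lemma 1.** *The following bounds hold.*

*(a)* $\big\|\varphi^{-1}\sum_vq_v\dot\ell^v\big\|_\varphi\le\|\Delta\|_\varphi$.

*(b)* $\|G_v^{-1/2}\dot G_vG_v^{-1/2}\|_F\le\nu_v$, *and* $\|\dot E_vy\|_{G_v}\le\nu_v\|E_vy\|_{G_v}$ *for all $y$.*

*(c)* $\|K_u^{-1/2}\dot K_uK_u^{-1/2}\|_F\le3\sum_v\nu_v$, *where $v$ runs over $u$ and its ancestors.*

*Proof.* (a) Let $\Pi$ project onto the range of $D^{1/2}$ times a fixed matrix. Then $\dot\Pi=\frac12(\Delta\Pi+\Pi\Delta)-\Pi\Delta\Pi$. Apply this to $P_v+Q_v$ and to $P_v$, and subtract the diagonals. With $\circ$ denoting the entrywise product,

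$$\dot\ell^v=J_v\Delta,\qquad J_v=\operatorname{diag}(\ell^v)-Q_v\circ(Q_v+2P_v).$$

Since $0\preceq Q_v+2P_v\preceq2I$, the Schur product theorem gives

$$0\preceq Q_v\circ(Q_v+2P_v)\preceq2\operatorname{diag}(\ell^v).$$

Hence $-\operatorname{diag}\varphi\preceq\sum_vq_vJ_v\preceq\operatorname{diag}\varphi$, which proves (a).

(b) Differentiating the Schur complement gives $\dot G_v=Y_v^\top\Delta Y_v$. Its squared relative Frobenius norm is

$$\|Q_v\Delta Q_v\|_F^2=\Delta^\top(Q_v\circ Q_v)\Delta\le\sum_j\ell_j^v\Delta_j^2\le\nu_v^2 .$$

The vector $\dot E_vy$ is supported on $C_v$. Differentiating $(G_vE_vy)[C_v]=0$ therefore gives

$$Y_v\dot E_v=-Z_vH_v^{-1}Z_v^\top\,\Delta\,Y_vE_v. \tag{6}$$

Here $Z_vH_v^{-1}Z_v^\top$ projects onto a subspace of the range of $Q_v$. The second bound follows from $\|Q_v\Delta Q_v\|\le\nu_v$.

(c) Differentiate (3), using $K_u\succeq q_uG_u^{-1}$ and $K_u\succeq E_uK_vE_u^\top$. The derivative of $q_uG_u^{-1}$ contributes at most $\nu_u$. The term $E_u\dot K_vE_u^\top$ contributes at most the relative norm of $\dot K_v$. By (6), each of the two remaining terms contributes at most

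$$\|K_u^{-1/2}\dot E_uK_v^{1/2}\|_F\le q_u^{-1/2}\|\Delta Y_uE_uK_v^{1/2}\|_F\le\nu_u,$$

because the diagonal of $Y_uE_uK_vE_u^\top Y_u^\top$ is at most $\varphi$. Induction from the root completes the proof. □

Call a state *good* if, for all $j$ and $v$,

$$|\xi_j|\le\eta,\qquad \rho_v\le\eta/h,\qquad |\log x_j|,\ |\log s_j|\le L^2/10 .$$

In a good state, $D_{jj}$ is within a factor $e^{1/5}$ of $x_j/s_j$. Thus, for every row set $R$,

$$\|D^{-1/2}\dot x\|_R\le2\sqrt\mu\,\|X\|_{\varphi,R},\qquad \|D^{1/2}\dot s\|_R\le2\sqrt\mu\,\|S\|_{\varphi,R}. \tag{7}$$

**Lemma 2.** *In a good state:*

*(a) $|z_j|$ and $|(P_vz)_j|$ are at most $\eta\sqrt{\mu\varphi_j/h}$;*

*(b) $x'=x-D^{1/2}z$ satisfies the current equality constraints, and $|x'_j-x_j|\le x_j/2$;*

*(c) all $x_j$ and $s_j$ lie in $[e^{-O(L)},e^{O(L)}]$, as do the eigenvalues of $G_v$, of $K_v$, and of $\hat A_v^\top\hat A_v$ restricted to $I_v\cup F_v$.*

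*Proof.* We have $z=\sum_uZ_uH_u^{-1}r_u$, and $P_vz$ is a partial sum of the same terms. The $j$th entry of term $u$ is at most $\rho_u\sqrt{\mu q_u\ell_j^u}$ in absolute value, and it is nonzero for at most $h$ nodes. Cauchy–Schwarz gives (a).

Next, $A^\top D^{1/2}z=r$, and (a) gives $|D_{jj}^{1/2}z_j|=O(\eta)x_j$. This proves (b).

The unit rows and $s>0$ force $\|y\|_\infty\le U$, so $s_j\le2BU^2$. Both $\mu$ and $\theta$ lie in $[e^{-O(L)},e^{O(L)}]$. From $x_js_j\ge\mu/2$ we obtain the lower bound on $x_j$. By (2) and (b),

$$c^\top x'=s^\top x'-y^\top A^\top x'\le e^{O(L)}.$$

Since $c_j\ge1/U$, this bounds $x_j$ from above and hence $s_j$ from below.

The unit rows and the bound on $A$ now give the eigenvalue bounds for $\hat A_v^\top\hat A_v$ and $G_v$. Finally, $K_v\succeq G_v^{-1}$, and (4) applied to the unit rows bounds the trace of $K_v$. □

In the next lemma, to *apply* a matrix means to apply a fixed linear approximation with operator norm error at most $e^{-L^2}$. The approximations respect symmetry and transposition.

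**Lemma 3.** *Consider a good state and a node $v$. Suppose each proper descendant $u$ stores a matrix $\tilde G_u\approx_{1/L}G_u$, its inverse, and the inverse of its $C_u$-block. Then $G_v$ can be applied to $n\le w_v$ vectors in $B_vn^{2/5}L^{O(1)}$ operations.*

*If $v$ also stores such data, the same holds for $G_v^{-1}$, $H_v^{-1}$, $E_v$ and $E_v^\top$. The map $r\mapsto r_v$ can be applied to one vector in $B_vL^{O(1)}$ operations.*

*Proof.* Call a node $u$ in the subtree *small* if $w_u<n$, and *large* otherwise. Descendants of small nodes are small. Eliminate the columns of all small nodes exactly, children first. This costs

$$O\Big(\sum_{u\text{ small}}w_u^{12/5}+\sum_{j\in R_v}B_j\Big)=O(B_vn^{2/5}).$$

The remaining quadratic form is a sum of explicit matrices, one on the front of each large node. It can be multiplied by $n$ vectors in $O(B_vn^{2/5})$ operations.

To apply $G_v$, we must invert this form on the columns of the large proper descendants. By (1), the form on those columns equals

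$$\sum_u\|y[F_u]-E_uy\|^2_{G_u},$$

with the sum over these descendants and with $y[F_v]=0$. Precondition it by the same expression built from $\tilde G_u$ and its extension operator $\tilde E_u$.

The vector $y'=(\tilde E_u-E_u)y$ is supported on $C_u$ and satisfies $\|y'\|^2_{\tilde G_u}=-y'^\top(\tilde G_u-G_u)E_uy$. Hence $\|y'\|_{G_u}=O(1/L)\|E_uy\|_{G_u}$. Summing squares and using (1), the two forms agree within a factor $1+O(\sqrt h/L)$.

The preconditioner is a product of block triangular and block diagonal factors. Two sweeps over the large nodes apply its inverse to $n$ vectors in $O(B_vn^{2/5})$ operations. By Lemma 2(c), $L^3$ Richardson steps give the required precision, and they define a symmetric linear operator.

A further Richardson iteration, preconditioned by $\tilde G_v$ or its $C_v$-block, applies $G_v^{-1}$ or $H_v^{-1}$. The $C_v$-block of $E_v$ is $-H_v^{-1}$ times a block of $G_v$. For $r_v$, use (5) with $n=1$, in which case no node is small. □

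The next lemma tracks a slowly moving matrix by randomized subspace iteration [15].

**Lemma 4.** *There is $\Gamma=(\log(w+2))^{O(1)}$, $\Gamma\ge1$, with the following property. Let $M_0,M_1,\dots$ be positive definite matrices of order $d\le w$, with eigenvalues in $[e^{-O(L)},e^{O(L)}]$ and $\operatorname{dist}(M_i,M_{i+1})\le1$. Let $e^{-O(L)}\le\alpha\le1/(L\Gamma)$. Suppose that at call $i$ some $M_i'\approx_\alpha M_i$ can be multiplied by any $n\le d$ vectors in $B'n^{2/5}$ operations, where $B'\ge d^2$.*

*Then one can output $\tilde M_i\approx_{\Gamma\alpha}M_i$, its inverse, and the inverse of a prescribed principal block. The first $t$ calls cost $(t+\sqrt d)B'(L/\alpha)^{O(1)}$ operations. Given success so far, each call fails with probability $O(e^{-L^2})$, even if its input depends on earlier outputs.*

*Proof.* We first describe one correction. Suppose we hold $\tilde M=(TT^\top)^{-1}$, and all but $n$ eigenvalues of $N=T^\top M_i'T-I$ lie in $[-\beta,\beta]$, where $\alpha\le\beta=O(1/L)$. Draw a fresh Gaussian $d\times n$ matrix $\Omega$. Let $W$ be an orthonormal basis of the range of $N^{L^3}\Omega$, put $\Pi=WW^\top$, and set

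$$\tilde M^{\rm new}=T^{-\top}(I+\Pi N\Pi)T^{-1}.$$

Let $\Xi$ contain $n$ orthonormal eigenvectors of $N$ whose eigenvalues are largest in absolute value. The least singular value of an $n\times n$ Gaussian matrix is below $\zeta/\sqrt n$ with probability $O(\zeta)$ [13]. Together with Markov's inequality for $\|\Omega\|_F^2$, this gives

$$\|\Omega\|\,\|(\Xi^\top\Omega)^{-1}\|\le e^{O(L^2)}$$

with probability $1-O(e^{-L^2})$.

If $y$ is a unit eigenvector with eigenvalue $\chi$ and $|\chi|\ge2\beta$, then

$$\chi^{-L^3}N^{L^3}\Omega(\Xi^\top\Omega)^{-1}\Xi^\top y$$

is within $2^{-L^3}e^{O(L^2)}$ of $y$. Let $\Pi_1$ project onto the span of these eigenvectors, and put $\Pi_2=I-\Pi_1$. Then $\Pi=\Pi_1+\Pi_2\Pi\Pi_2$ up to error $e^{-L^2}$.

Consequently, up to error $e^{-L^2+O(L)}$, the matrix $N-\Pi N\Pi$ is supported on the range of $\Pi_2$ and has norm at most $4\beta$. We also have $I+N\succeq(1-2\beta)\Pi_2$ and $I+N\succeq e^{-O(L)}I$. Therefore $\tilde M^{\rm new}\approx_{O(\beta)}M_i'$.

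If $R^\top R=I+W^\top NW$, the new factor is $T(I+W(R^{-1}-I)W^\top)$. The matrix $\tilde M$ changes by $(\tilde MTW)(W^\top NW)(\tilde MTW)^\top$, which has rank at most $n$. The Woodbury formula updates the required inverses. The whole correction costs $B'n^{2/5}L^{O(1)}$.

We now schedule the corrections. Put $\pi_0=1$ and $\pi_a=2^{\lfloor(5/4)^a\rfloor}$ for $a\ge1$. Then $\pi_a$ divides $\pi_{a+1}$, and $\pi_{a+1}\le(2\pi_a)^{5/4}$. Let $a_*=O(\log\log(w+2))$ be the first index with $\pi_{a_*}\ge\sqrt d$. The *level* of call $i$ is the largest $a\le a_*$ such that $\pi_a$ divides $i$.

At level $a_*$, compute and factor $M_i'$ directly, at cost $O(B'\sqrt d)$. At level $a<a_*$, correct the output saved at the last multiple $i'$ of $\pi_{a+1}$. That call had a higher level.

Since $\operatorname{dist}(M_i,M_{i'})\le\pi_{a+1}$, at most

$$n=\min\big(d,\lceil\pi_{a+1}^2/\alpha^2\rceil\big)$$

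generalized eigenvalues of $(M_i,M_{i'})$ lie outside $[e^{-\alpha},e^\alpha]$. If the saved output has error at most $\alpha'$, with $\alpha'\ge\alpha$, the min–max principle lets us take $\beta=4\alpha'$. The error therefore grows by a constant factor per level, which gives $\Gamma=2^{O(a_*)}$.

A call of level $a$ costs $B'\pi_{a+1}^{4/5}(L/\alpha)^{O(1)}\le B'\pi_a(L/\alpha)^{O(1)}$, and occurs at most once every $\pi_a$ calls. Summing over the levels proves the cost bound. □

Put $\Lambda^2=\|X\|_\varphi^2+\|S\|_\varphi^2$ and $\bar\Lambda=\Lambda+\sqrt B$. The next lemma shows that velocities computed at different times remain accurate for the current state.

**Lemma 5.** *As long as the state stays good and no call to Lemma 4 fails, the hypotheses of Lemmas 3 and 4 hold at every refresh, and*

$$\|X+S+g\|_\varphi=O(\eta\bar\Lambda),\qquad \Big\|D^{1/2}\dot s-\sum_vZ_vp_v\Big\|=O(\eta\sqrt\mu\,\bar\Lambda). \tag{8}$$

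*In particular, $\|g\|_\varphi=O(\bar\Lambda)$ and $\sum_v\|p_v\|_{H_v}^2=O(\mu\bar\Lambda^2)$.*

*Proof.* **Motion between refreshes.** The root's timer and $q_{\rm root}\le B$ show that $\log\mu$ and $\log\theta$ change by at most $\delta$ between root refreshes. Since $x_js_j/\mu\ge q_j/2$, a row's timer shows that $x_j$ and $s_j$ change by a factor $1+O(\delta)$ between its refreshes. So $V_j$ stays within a factor 2 of $(\varphi_j(X_j^2+S_j^2))^{1/2}$.

It follows that $\int\nu_v\,dt=O(\delta)$ between consecutive refreshes of $v$. No ancestor of $v$ is refreshed inside such an interval. By Lemma 1, $G_v$ moves a distance $O(\delta)$ in it, and $K_v$ moves a distance $O(h\delta)$.

**Stored matrices.** Track $G_u$ by Lemma 4 with $\alpha=\delta$. Children are processed first, so Lemma 3 supplies the products.

For a node $u$ of depth $a\in\{0,\dots,h-1\}$, track $K_u$ with $\alpha_a=L^2\delta(2\Gamma)^a$. Its products come from (3), Lemma 3 and the parent's stored matrix. That matrix approximates the parent's current $K$ with error at most $\Gamma\alpha_{a-1}+O(h\delta)$. This is less than $\alpha_a$, even after adding the errors of Lemma 3. At the root only the latter errors occur.

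By induction, $\tilde K_u\approx_{L^{-14}}K_u$ at all times. In both uses of Lemma 4, $B'=B_uL^{O(1)}$.

**The first estimate.** By (4), the values of $\log\varphi_j$ and $\xi_j$ used at the last refresh of $j$ are within $O(L^{-14})$ of their current values. Using $\cosh t\le1+|\sinh t|$, we get

$$|\tilde g_j-g_j|=O(\lambda L^{-14})\big(|g_j|+\lambda/\varphi_j\big).$$

There are at most $B$ rows and $\varphi_j\ge1$. Thus $\|\tilde g-g\|_\varphi\le\eta(\|g\|_\varphi+\sqrt B)$. Also

$$X_j+S_j=-\tilde g_j+O(\delta)(|X_j|+|S_j|).$$

Together these imply $\|g\|_\varphi=O(\bar\Lambda)$, and then the first estimate.

**The second estimate.** Differentiating (5) gives

$$\dot r_v=Z_v^\top D^{-1/2}\dot x-Z_v^\top\Delta P_vz. \tag{9}$$

By (7) and Lemma 2(a), $\|\dot r_v\|_{H_v^{-1}}=O(\sqrt\mu\,V_v)$. Let $t_0$ be the time of the last refresh of $v$. Since then, the vector $H_v^{-1}r_v/\sqrt{\mu q_v}$ has changed by $O(\delta)$ in the $H_v$-norm. Hence $\rho_v$ has changed by $O(\delta)$ as well.

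Now

$$\|p_v\|_{H_v}=\lambda^2e^{\lambda^2\rho_v^2}\rho_v\sqrt{\mu/q_v}. \tag{10}$$

Considering the cases $\rho_v\ge1/\lambda$ and $\rho_v<1/\lambda$ separately gives

$$\|p_v(t)-p_v(t_0)\|_{H_v}=O(\lambda^2\delta)\big(\|p_v(t)\|_{H_v}+\sqrt\mu\big).$$

The vector $\dot y[F_v]$ has been constant since $t_0$. By Lemma 1(b) and (1),

$$\|(E_v(t)-E_v(t_0))\dot y\|_{G_v}=O(\delta)\|D^{1/2}\dot s\|_{R_v}.$$

The errors of Lemma 3 are smaller than these two bounds. So the sum of the two bounds controls the $H_v$-norm of $(\dot y[F_v]-E_v\dot y)[C_v]-p_v$ at time $t$. Apply (1) to $\dot y$ and sum squares, using orthogonality:

$$\Big\|D^{1/2}\dot s-\sum_vZ_vp_v\Big\|=O(\lambda^2\delta)\Big(\Big\|\sum_vZ_vp_v\Big\|+\sqrt{\mu B}\Big)+O(\delta\sqrt h)\|D^{1/2}\dot s\|.$$

With (7), this proves the remaining claims. □

*Proof of Theorem 1.* **Decrease of the potential.** Assume that the state has been good so far and that no call has failed. We have

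$$\dot\xi=X+S-\varphi^{-1}\sum_vq_v\dot\ell^v-\zeta,$$

where $\zeta_j=(\dot\mu/\mu)\varphi_j^{-1}\sum_vq_v\ell_j^v$ in stage 1, and $\zeta_j=\dot\mu/\mu$ in stages 2 and 3. In each case (2) gives

$$\|\zeta\|_\varphi\le\sqrt{2hB}\,|\dot\mu/\mu|=O(\eta\bar\Lambda).$$

The derivative of $\sum_j\cosh(\lambda\xi_j)$ is $\langle g,\dot\xi\rangle_\varphi$. By Lemma 1(a) and (8), it is at most

$$-\|X+S\|_\varphi^2+(1-\gamma)\|X+S\|_\varphi\|X-S\|_\varphi+O(\eta\bar\Lambda^2).$$

Here $\|X+S\|_\varphi\|X-S\|_\varphi\le\Lambda^2$ and $\|X+S\|_\varphi^2=\Lambda^2+2\langle X,S\rangle_\varphi$. Moreover, $|\xi_j|\le\eta$ implies $\langle X,S\rangle_\varphi=\dot x^\top\dot s/\mu+O(\eta\Lambda^2)$. Therefore

$$\frac d{dt}\sum_j\cosh(\lambda\xi_j)\le-\gamma\Lambda^2-\frac2\mu\,\dot x^\top\dot s+O(\eta\bar\Lambda^2). \tag{11}$$

For the residual terms, Lemma 1(b) and (10) give

$$\frac d{dt}e^{\lambda^2\rho_v^2}\le\frac2\mu\,p_v^\top\dot r_v+\frac{\|p_v\|_{H_v}}{\sqrt\mu}\,\rho_v\sqrt{q_v}\,\big(\nu_v+|\dot\mu/\mu|\big).$$

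Substitute (9) and sum over $v$. By (7) and (8), the first part of (9) contributes $2\dot x^\top\dot s/\mu+O(\eta\bar\Lambda^2)$. By Lemma 2(a) and $\rho_v\le\eta/h$, all the other terms together are at most

$$O\Big(\frac\eta{\sqrt h}\Big)\sum_v\frac{\|p_v\|_{H_v}}{\sqrt\mu}\Big(\|\Delta\|_{\varphi,R_v}+\sqrt{q_v}\,|\dot\mu/\mu|\Big)=O(\eta\bar\Lambda^2).$$

The last step uses Cauchy–Schwarz, Lemma 5 and $\sum_vq_v\le hB$. When we add (11), the terms $\dot x^\top\dot s$ cancel:

$$\dot\Phi\le-\gamma\Lambda^2+O(\eta)\big(\Lambda+\sqrt B\big)^2. \tag{12}$$

**The state stays good.** Since $\eta=\gamma/L$, (12) shows that $\Phi$ decreases whenever $\Lambda\ge\sqrt B$. If $\Lambda<\sqrt B$, Lemma 5 bounds $\|g\|_\varphi$ and every $\|p_v\|_{H_v}/\sqrt\mu$ by $O(\sqrt B)$. The definition of $g$ and (10) then give $\Phi\le e^{O(L)}$. So, within a stage, $\Phi$ never exceeds the larger of this bound and its starting value.

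Initially $r=0$ and $|\xi_j|\le1/\lambda$, so $\Phi=O(B)$. The only jump of $\Phi$ occurs when $b^0$ is replaced by $b$. At that moment $\mu=\mu_1$ and $s_j\le2BU^2$, which implies $D\succeq I$. The unit rows then give $\hat A^\top\hat A\succeq I$. Each $\rho_v$ therefore changes by at most $\|b-b^0\|/\sqrt{\mu_1}\le\lambda^{-2}$, and $\Phi$ grows by at most a constant factor.

Thus $\Phi\le e^{O(L)}$ throughout. It follows that $|\xi_j|=O(L^{-4})$ and $\rho_v=O(L^{-9/2})$. Together with Lemma 2(c), these bounds strictly improve all the inequalities defining a good state. By continuity, the state remains good unless a call fails.

**Accuracy.** By Lemma 2(b), the output $x'$ is feasible for (P). For any feasible $x^*$,

$$c^\top x'-c^\top x^*=s^\top x'-s^\top x^*\le s^\top x'\le2\mu\sum_j\varphi_j\le4hB\mu=\varepsilon .$$

Dropping the added variables gives the required point for (LP).

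**Running time.** The total variation of $\log\mu$ is $O(L)$, so

$$\int V_{\rm root}\,dt=O(L/\eta)\sqrt{hB}.$$

The timer of a node or row $i$ expires at most $\int V_i\,dt/(\delta\sqrt{q_i})$ times. By Lemmas 3 and 4, the resulting refresh has amortized cost $B_i(L/\delta)^{O(1)}$. For a node $v$, this uses that the $B_u$ in its subtree sum to at most $hB_v$.

Summing over all nodes and rows,

$$\sum_iB_i^2/q_i\le2hwB,\qquad \sum_iV_i^2\le(h+1)V_{\rm root}^2 .$$

By Cauchy–Schwarz, the total cost of the refreshes is at most

$$(L/\delta)^{O(1)}\int\sum_i\frac{B_iV_i}{\sqrt{q_i}}\,dt\le(L/\delta)^{O(1)}\sqrt{wB}\int V_{\rm root}\,dt\le(L/\delta)^{O(1)}\sqrt w\,B .$$

The initial terms $\sqrt d\,B'$ of Lemma 4 sum to the same bound. Exact elimination computes the final $z$ in $O(Bw^{2/5})$ operations. Substituting $L$ and $\delta$ gives the stated time.

There are $e^{O(L)}$ calls to Lemma 4, so the failure probability is at most $e^{-L^2+O(L)}\le\varepsilon$. The algorithm is stopped if it exceeds the time bound. □

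## 5 Application to road networks

**Theorem 2.** *Consider (Traffic) under the assumptions of Section 2. Suppose the network is given with a drawing in the plane that has $O(m)$ crossings, each involving two roads. Then, with probability at least $1-\varepsilon$, one can compute feasible origin flows $f^1,\dots,f^k$ with $\Psi(f)\le\min\Psi+\varepsilon$ in*

$$k^{5/2}\,m^{5/4+o(1)}\,\log^{O(1)}(U/\varepsilon)$$

*operations.*

*Proof.* Subdivide the roads at the crossings, and further if necessary, so that the drawing becomes a simple planar graph with $O(m)$ segments. Divide each road's travel time equally among its segments. A crossing point represents two distinct network vertices, so the traffic problem is unchanged. From now on $m$ counts segments.

**Districts.** We use the planar division theorem [14, 20]. There is a constant $c_0$ with the following property. For every $t\ge1$, the edges of a simple planar graph with $p$ edges can be split, in $O(p\log p)$ time, into $O(1+p/t)$ pieces. Each piece has at most $t$ edges and shares at most $c_0\sqrt t$ vertices with other pieces.

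Let $\beta=2^{\lceil\sqrt{\log m}\rceil}$ and $m_a=m/\beta^a$. A *boundary point* of a district is a point incident to segments both inside and outside it. We construct districts of depth $a$ with at most $m_a$ segments and at most $(c_0+1)\sqrt{m_a}$ boundary points. The root is the whole network, and we stop when $m_a\le\beta$.

To split a district, attach $\lceil\sqrt{m_{a+1}}\rceil$ pendant edges to each of its boundary points, and apply the division theorem with $t=m_{a+1}$. This gives $O(\beta)$ pieces. An old boundary point that is not shared between pieces has all its pendant edges in one piece. Each piece therefore contains at most $\sqrt{m_{a+1}}$ such points. Deleting the pendant edges gives children with the required bounds.

The tree has $h=O(\sqrt{\log m})$ levels and at most $(C\beta)^a$ districts of depth $a$, for a constant $C$.

**A linear model.** We use piecewise linear refinement, in the spirit of [16]. Let $f$ be feasible and put $\varepsilon'=\varepsilon/(100kmU)$. For segment $e$, take as breakpoints $t_{el}$ the numbers

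$$0,\qquad \bar d,\qquad f_e,\qquad f_e\pm2^i\varepsilon'\quad(i\ge0)$$

that lie in $[0,\bar d]$. Introduce flow variables $x_{ie}\ge0$ of cost $\varepsilon'$, and variables $\psi_{el}\ge0$ of cost $\sigma_e(t_{el})+\varepsilon'$. The constraints are flow conservation for each origin, together with

$$\sum_ix_{ie}=\sum_lt_{el}\psi_{el},\qquad \sum_l\psi_{el}=1 .$$

Use the penalty $\kappa=mU+2U^2$. Assumption 1 holds with a data bound polynomial in $mU/\varepsilon$, because $k\le m$.

Attach the variables of a segment to its leaf district, which also owns that segment's two constraints. The conservation constraints at a point are owned by the lowest district containing all segments at that point. Assumption 2 then holds.

Every point in the front of a non-leaf district is a boundary point of one of its children. A leaf has $O(m_a)$ points and segments, with $m_a\le\beta$. In both cases we may take $w_v=O(k\sqrt{\beta m_a})$. Each variable occurs in at most three constraints. Hence

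$$w=k\,m^{1/2+o(1)},\qquad B=k^2m^{1+o(1)}+O\big(m\log(mU/\varepsilon)\big),\qquad (\log(w+2))^{O(h)}=m^{o(1)}.$$

Theorem 1 solves the model to error $\varepsilon'$ within the claimed time.

**The model halves the gap.** Let $f^*$ be optimal. We claim that $(f_e+f_e^*)/2$ is a convex combination of breakpoints whose $\sigma_e$-cost is at most

$$\tfrac12\big(\sigma_e(f_e)+\sigma_e(f_e^*)\big)+U\varepsilon'.$$

If $|f_e-f_e^*|<\varepsilon'$, this holds because $\sigma_e$ and its interpolant are $U$-Lipschitz and agree at $f_e$. Otherwise some breakpoint lies between the midpoint and $f_e^*$. Combine it with $f_e$. By convexity, both points of the graph of $\sigma_e$ lie on or below the chord from $f_e$ to $f_e^*$, which proves the claim.

So the computed point has penalized value at most $\frac12(\Psi(f)+\Psi(f^*))+\varepsilon/4$.

**Restoring feasibility.** Extend $\sigma_e$ beyond $\bar d$ with slope $U$. It remains convex, nondecreasing and $U$-Lipschitz. Normalize each vector $(\psi_{el})_l$ to sum to one, choosing any probability vector if it is zero. This changes it in $\ell_1$ by exactly the violation of its sum constraint.

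By Jensen's inequality, $\sigma_e(\sum_ix_{ie})$ exceeds the model cost of $e$ by at most $U$ times the violation of its first constraint plus $2U^2$ times the violation of its second.

For each origin, correct the conservation errors through a fixed vertex, using one in-tree and one out-tree. This costs at most $mU$ per unit of violation. The penalty pays for all these increases.

Finally, cancel the cycles of each origin's flow in $O(m\log m)$ time [25], which cannot increase $\Psi$. We obtain a feasible $f^{\rm new}$ with

$$\Psi(f^{\rm new})-\Psi(f^*)\le\tfrac12\big(\Psi(f)-\Psi(f^*)\big)+\varepsilon/4 .$$

Start from any all-or-nothing assignment, whose gap is at most $mU^2$. After $O(\log(mU/\varepsilon))$ rounds the gap is at most $\varepsilon$. Running Theorem 1 with $\varepsilon'$ divided by the number of rounds bounds the total failure probability by $\varepsilon$. □

**Corollary 1.** *On the networks of Theorem 2, consider a feasible minimum-cost flow problem with $k\le m$ commodities. Suppose the joint capacities and the commodity-specific costs lie in $[0,U]$, and the demands have absolute value at most $U$. With the time and success probability of Theorem 2, one can find nonnegative flows whose cost is at most the optimum plus $\varepsilon$, and whose total violation of conservation and capacities is at most $\varepsilon$.*

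*Proof.* Use the same subdivision and tree, with one capacity equation and one slack variable per segment. At a feasible point the variables sum to at most $mU$. Adding $\varepsilon/(4mU)$ to every cost therefore raises the optimum by at most $\varepsilon/4$.

Apply Theorem 1 with error $\varepsilon/4$. The resulting penalized value is $O(mU^2)$, so the total violation is $O(mU^2/\kappa)$. Give each original road the flows on its first segment. This changes the cost and the violation by at most $O(mU)$ times that amount. A penalty $\kappa$ polynomial in $mU/\varepsilon$ gives both claims. □

## 6 Conclusion

Updating districts on separate schedules lowers the exponent of the network size for accurate equilibria on planar and nearly planar road networks from $3/2$ to $5/4+o(1)$. More generally, for a shallow dissection tree, solving the linear program costs about $\sqrt w$ passes over its Cholesky factor.

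The guarantees count exact arithmetic operations and have large logarithmic factors. We have not analyzed finite precision or run experiments. Two questions remain: whether the dependence on the number of origins can be reduced while keeping the exponent $5/4$, and whether that exponent can be lowered to the cost of a single fast factorization.
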